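# Shrinking Cylinders and the Convergence of Predictive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loomis and Crutchfield base their theory of real-valued predictive states on a generalized Enomoto theorem. It asserts that averages over cylinder sets recover an integrable function however the cylinders lengthen and narrow. We show that this is false, even for independent uniform observations. The conclusion does hold, for every measure and every integrable function, once the width is kept below a threshold that depends on the length. We prove this directly, without Jessen's correspondence principle or any finite-dimensional differentiation theorem. Examples show that the thresholds cannot be chosen independently of the function, and that no universal schedule of widths recovers the predictive states of all stationary ergodic processes.

## I. Introduction

A predictive state is the distribution of a process's future given its entire past. An observer, though, sees finitely many past values, each to finite precision. The concept is useful to the extent that predictions made from such records approach the predictive state as the records improve.

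Loomis and Crutchfield [1] address this question with a differentiation theorem on sequence space. It is their Theorem 2, which they identify as their primary result on continuous observations, and it is the theorem treated here. Their argument transports the measure to an interval through a correspondence of nets, imports two theorems of Jessen, and then applies differentiation in finite dimensions.

**That theorem cannot be proved at its printed strength, because it is false.** It allows the length and the precision of the record to improve at unrelated rates, and this freedom has to be given up.

The following gives a short proof of the corrected theorem, with no added assumption on the measure or the function. We then deduce the existence and convergence of predictive states. Last, three examples show that the correction is necessary.

## II. Assumptions and preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set, with the maximum norm $|\cdot|$, and let $\mu$ be any Borel probability measure on $\mathcal X^{\mathbb N}$. For sequences $X=x_1x_2\dots$ and $Y=y_1y_2\dots$, put
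$$
\rho_n(X,Y):=\max_{j\le n}|x_j-y_j|,\qquad V_{n,\delta}(X):=\{Y:\rho_n(X,Y)<\delta\}.
$$
We call $V_{n,\delta}(X)$ the *cube* of length $n$, radius $\delta$ and center $X$. A *schedule* is a sequence of positive radii $\delta(n)\to0$. The average of an integrable $f$ over a cube is
$$
A_{n,\delta}f(X):=\frac1{\mu(V_{n,\delta}(X))}\int_{V_{n,\delta}(X)}f\,d\mu .
$$
All the denominators are positive on the support of $\mu$. The support has full measure, and we take $X$ in it throughout.

Write $f_n:=\mathbb E[f\mid x_1,\dots,x_n]$. A cube of length $n$ depends only on the first $n$ observations, so
$$
A_{n,\delta}f=A_{n,\delta}f_n. \tag{1}
$$

We use two standard density facts. Integrable functions of finitely many observations are dense in $L^1(\mu)$. Bounded uniformly continuous functions are dense in $L^1$ of any finite Borel measure on $\mathbb R^m$.

## III. Predictive states

### A. Continuous observations: Overview

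Theorem 2 of Ref. [1] asserts that, when $\mathcal X$ is an interval, almost every $X$ satisfies
$$
A_{n_j,\delta_j}f(X)\to f(X)\quad\text{whenever } n_j\to\infty\text{ and }\delta_j\to0. \tag{2}
$$
For a tolerance $\alpha$, the argument there finds a length $K(X,\alpha)$ and, for each greater length $n$, an admissible radius $\Delta(X,n,\alpha)$. Its final step uses the radius belonging to $K$ for all lengths $n>K$. That step is invalid, but the statement preceding it is true. In fact, the radii can be chosen independently of both $X$ and $\alpha$.

**Theorem 1 (Generalized Enomoto theorem, corrected).** *For every $\mu$ and every $f\in L^1(\mu)$ there are numbers $\Delta_n>0$ such that, for $\mu$-almost every $X$,*
$$
\lim_{n\to\infty}\ \sup_{0<\delta\le\Delta_n}\big|A_{n,\delta}f(X)-f(X)\big|=0 .
$$

Thus, outside one null set, Eq. (2) holds for all sequences with $\delta_j\le\Delta_{n_j}$.

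For a process on $\mathcal X^{\mathbb Z}$, we apply this to the law of the past $\overleftarrow X=x_0x_{-1}\dots$. Let $\eta_{n,\delta}[\overleftarrow X]$ be the distribution of the future $x_1x_2\dots$, given that the past lies in $V_{n,\delta}(\overleftarrow X)$.

**Corollary 1 (Predictive states).** *Let $\mathcal X$ be compact. Fix any process on $\mathcal X^{\mathbb Z}$ and any countable family $\mathcal U$ of Borel sets of futures. There are numbers $\Delta_n>0$ and a conditional distribution $\epsilon[\overleftarrow X]$ of the future given the past with the following property. For almost every past and every schedule with $\delta(n)\le\Delta_n$,*
$$
\eta_{n,\delta(n)}[\overleftarrow X]\to\epsilon[\overleftarrow X],
$$
*both in distribution and on each set in $\mathcal U$.*

Corollary 1 of Ref. [1] claims convergence for every schedule. The next theorem shows that the thresholds are needed in both results.

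**Theorem 2 (Necessity of the thresholds).**

*(a) Let $\mu$ be Lebesgue measure on $[0,1]^{\mathbb N}$ and let $\delta(n)=n^{-1/4}$. There are Borel sets $B$ of arbitrarily small measure such that $A_{n,\delta(n)}\mathbf 1_B\to1$ almost everywhere.*

*(b) There is a single i.i.d. process on a compact interval for which such sets exist for every schedule.*

*(c) For every schedule there are a stationary ergodic process on $[0,2]$ and an open set $U$ of next observations such that $\eta_{n,\delta(n)}[\overleftarrow X](U)$ fails to converge to $\epsilon[\overleftarrow X](U)$ with probability at least $3/4$.*

Part (a) refutes Eq. (2), since the averages of $f=\mathbf 1_B$ tend to $1$ at almost every point where $f=0$. Part (b) shows that knowing $\mu$ is not enough to choose the radii.

The subject goes back to Jessen [2], Dieudonné [3] and Enomoto [4], who worked with products of Lebesgue measure. Our examples make no claim about Enomoto's own theorem on the torus. The plan of comparing $A_{n,\delta}f$ with $f_n$, and $f_n$ with $f$, comes from Ref. [1], which attributes it to Enomoto. Cazaubon [5, Ch. 5] also records it for Lebesgue measure.

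The shortest route to Theorem 1 that we know from standard results combines three theorems: Lévy's martingale theorem, Besicovitch's differentiation theorem in each dimension, and Egorov's theorem. The proof below dispenses with the last two. It never takes a limit in a fixed dimension, and it needs just one continuous approximation at each length.

### B. Two elementary propositions

Both propositions are known, and we prove them so that no work is left to a citation. The first uses Besicovitch's largest-first selection [6], which is immediate for cubes with finitely many radii. Aldaz [7, Cor. 3.5] gives the inequality and shows that its constant is sharp.

**Proposition 1 (Orthant bound).** *For integrable $h\ge0$ and $\lambda>0$,*
$$
\mu\Big\{\sup_{\delta>0}A_{n,\delta}h>\lambda\Big\}\le 2^{nd}\,\|h\|_1/\lambda .
$$

**Proof.** Let $E_r:=\{A_{n,r}h>\lambda\}$. Cubes are open, so averages are left-continuous in $r$ and rational radii suffice. It is therefore enough to bound the measure of a finite union $E=E_{r_1}\cup\dots\cup E_{r_m}$, with $r_1>\dots>r_m$.

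At stage $i=1,\dots,m$, consider the part of $E_{r_i}$ not yet covered. Take a maximal subset of it whose mutual $\rho_n$-distances are at least $r_i$, and select the cubes of radius $r_i$ centered at these points. The selected cubes are countable in number, since $\mathbb R^{nd}$ is separable. By maximality they cover $E$. Any two of them, with radii $r\ge s$, have centers at distance at least $r$.

Suppose both contain $Y$. If their centers lay in the same closed orthant of $\mathbb R^{nd}$ with vertex $(y_1,\dots,y_n)$, they would differ by less than $r$ in every coordinate. So at most $2^{nd}$ selected cubes contain $Y$. Summing over the selected cubes $V$ gives
$$
\lambda\mu(E)\le\sum_V\lambda\mu(V)\le\sum_V\int_Vh\,d\mu\le2^{nd}\|h\|_1. \qquad\square
$$

The second is Lévy's theorem, with the usual first-passage proof [8].

**Proposition 2.** *If $f\in L^1(\mu)$, then $f_n\to f$ almost everywhere.*

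**Proof.** Let $g$ be an integrable function of finitely many observations, and put $h:=|f-g|$. Fix $\lambda>0$, and let $G_n$ be the event that $n$ is the first index with $h_n>\lambda$. This event depends only on $x_1,\dots,x_n$, so $\lambda\mu(G_n)\le\int_{G_n}h\,d\mu$. Summing gives $\mu\{\sup_nh_n>\lambda\}\le\|h\|_1/\lambda$.

For large $n$ we have $g_n=g$, and so $|f_n-f|\le h_n+h$. Hence
$$
\mu\{\limsup_n|f_n-f|>2\lambda\}\le2\|f-g\|_1/\lambda .
$$
The right side can be made arbitrarily small by the choice of $g$. $\square$

### C. Enomoto's theorem and its corollary

The constant in Proposition 1 grows exponentially with $n$. This does no harm, because $f_n$ can be approximated as accurately as we like without increasing $n$.

**Proof (Theorem 1).** Choose a bounded uniformly continuous function $\psi_n$ of the first $n$ observations such that $u_n:=|f_n-\psi_n|$ satisfies
$$
\|u_n\|_1\le2^{-nd}\,4^{-n}.
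$$
Choose $\Delta_n$ so that $|\psi_n(X)-\psi_n(Y)|\le2^{-n}$ whenever $\rho_n(X,Y)<\Delta_n$. By Eq. (1) and the triangle inequality,
$$
\sup_{\delta\le\Delta_n}|A_{n,\delta}f-f_n|\ \le\ \sup_{\delta>0}A_{n,\delta}u_n+2^{-n}+u_n. \tag{3}
$$
By Proposition 1 and Markov's inequality, the first and last terms on the right each exceed $2^{-n}$ with probability at most $2^{-n}$. By Borel–Cantelli, for almost every $X$ the right side is at most $3\cdot2^{-n}$ for all large $n$. Proposition 2 finishes the proof. $\square$

**Proof (Corollary 1).** List as $\varphi_1,\varphi_2,\dots$ the indicators of the sets in $\mathcal U$ together with a uniformly dense sequence of continuous functions of the future. Put $f^{(i)}:=\mathbb E[\varphi_i\mid\overleftarrow X]$. Then
$$
\int\varphi_i\,d\eta_{n,\delta}[\overleftarrow X]=A_{n,\delta}f^{(i)}(\overleftarrow X).
$$
Apply Theorem 1 to each $f^{(i)}$, and let $\Delta_n$ be the least of the $n$th thresholds of $f^{(1)},\dots,f^{(n)}$. Outside one null set, the displayed integrals converge to $f^{(i)}(\overleftarrow X)$ for every $i$ and every schedule with $\delta(n)\le\Delta_n$.

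By uniform approximation, the integral of every continuous function then converges, to a limit independent of the schedule. This limit is a positive normalized linear functional. By the Riesz representation theorem it is integration against a probability measure $\epsilon[\overleftarrow X]$.

The almost-sure identity $\int\varphi\,d\epsilon[\overleftarrow X]=\mathbb E[\varphi\mid\overleftarrow X]$ holds for continuous $\varphi$. A monotone class argument extends it, along with the measurability of its left side, to bounded Borel $\varphi$. So $\epsilon$ is a conditional distribution, and the limit found for each $U\in\mathcal U$ is almost surely $\epsilon[\overleftarrow X](U)$. $\square$

### D. Remarks on convergence

*Rate.* By Eq. (3), finite precision eventually adds at most $3\cdot2^{-n}$ to the error $|f_n-f|$ caused by finite length.

*Discrete observations.* Place a finite alphabet in the integers. Cubes of radius at most $1$ are then the cylinder sets of words, so the thresholds play no role. Corollary 1 thus contains Theorem 1 of Ref. [1]. Travers and Crutchfield [9] treated this case earlier by martingale convergence.

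*Fixed grids.* The proof of Proposition 2 works for any increasing sequence of $\sigma$-fields that generates the Borel sets. Conditioning on cells of nested dyadic grids therefore converges however slowly the mesh tends to zero. Morvai, Yakowitz and Algoet [10] use such quantized pasts. The failures in Theorem 2 arise because cubes centered at different points overlap.

*Centering.* The notation of Ref. [1] could also be read as allowing any cube that contains $X$. No threshold rescues that version. In the first two coordinates, spread half the mass uniformly on $L=\{x_1+x_2=1\}\subset(0,1)^2$. Put the other half on a dense set of atoms off $L$, and hold the remaining coordinates constant. For $X\in L$ and any small $\delta$, consider cubes containing $X$ whose first two sides are $(x_j-t,\,x_j-t+2\delta)$. As $t\downarrow0$, their mass on $L$ vanishes while their atomic mass stays bounded below. The averages of $\mathbf 1_L$ therefore tend to $0$.

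## IV. Examples

We now prove the three parts of Theorem 2. Nothing in Section III B or III C depends on them.

### A. Independent uniform observations

Let $\nu$ be a probability measure on $\mathbb R$. Draw $x$ from $\nu$, and then draw $y$ from $\nu$ conditioned on $(x-\delta,x+\delta)$. Call the law of $y$ $\nu_\delta$. It need not equal $\nu$, and a long record can detect the difference.

**Proposition 3 (Resampling test).** *Let $\mu=\nu^{\mathbb N}$ and fix a schedule. Suppose there are $c>0$ and Borel sets $T_n\subseteq\mathbb R$ such that, for all large $n$,*
$$
|\nu_{\delta(n)}(T_n)-\nu(T_n)|\ge cn^{-1/4}.
$$
*Then there are Borel sets $B$ of arbitrarily small measure with $A_{n,\delta(n)}\mathbf 1_B\to1$ almost everywhere.*

**Proof.** Hoeffding's inequality [11] states that the success frequency in $n$ i.i.d. Bernoulli trials differs from its mean by $t$ or more with probability at most $2e^{-2nt^2}$. Let $B_n$ be the set of $Y$ for which the frequency of $T_n$ among $y_1,\dots,y_n$ differs from $\nu(T_n)$ by more than $cn^{-1/4}/2$. Then
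$$
\mu(B_n)\le q_n:=2e^{-c^2\sqrt n/2}.
$$

Now draw $X$ from $\mu$, and draw $Y$ from $\mu$ conditioned on $V_{n,\delta(n)}(X)$. The measure and the cube are both products, so $y_1,\dots,y_n$ are i.i.d. with law $\nu_{\delta(n)}$. For large $n$, if $Y\notin B_n$, their frequency of $T_n$ differs from its mean by at least $cn^{-1/4}/2$. Hence
$$
\int\big(1-A_{n,\delta(n)}\mathbf 1_{B_n}\big)\,d\mu=\Pr(Y\notin B_n)\le q_n .
$$
Since $\sum_nq_n<\infty$, we get $A_{n,\delta(n)}\mathbf 1_{B_n}\to1$ almost everywhere. Take $B:=\bigcup_{n\ge N}B_n$ with $N$ large. $\square$

**Proof (Theorem 2a).** For $\nu$ uniform on $[0,1]$ and $\delta\le1/3$,
$$
\nu_\delta([0,\delta))=\int_0^\delta\frac{\delta}{x+\delta}\,dx+\int_\delta^{2\delta}\frac{2\delta-x}{2\delta}\,dx=\Big(\ln2+\frac14\Big)\delta .
$$
Apply Proposition 3 with $T_n=[0,n^{-1/4})$ and $c=3/4-\ln2>0$. $\square$

### B. Independent self-similar observations

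In the uniform case the difference between $\nu_\delta$ and $\nu$ vanishes with $\delta$. Self-similarity keeps it constant at all scales.

**Proof (Theorem 2b).** Let $\theta=2/3$. Take $R$ uniform on $\{1,\dots,6\}$ and digits $\xi_1,\xi_2,\dots$ uniform on $\{0,1,2\}$, all independent. Let $\nu$ be the law of
$$
x=3R+\sum_{k\ge1,\ k\equiv R\ (\mathrm{mod}\ 6)}\xi_k\theta^k .
$$
If position $k$ occurs in the sum, the later terms total at most $2\theta^{k+6}/(1-\theta^6)<\theta^k/5$. Consequently $x\in[0,20]$, points with different $R$ are more than $1$ apart, and $x$ determines $R$ and the digits in its sum.

Given $\delta\le1$, choose $k\ge1$ with $\frac65\theta^k<\delta\le\frac95\theta^k$. Consider two points with $R\equiv k$.

- If their digits first differ before position $k$, their distance is at least $\frac45\theta^{k-6}>\delta$.
- If the earlier digits agree and the $k$th digits differ by $2$, their distance exceeds $\frac95\theta^k\ge\delta$.
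- If the earlier digits agree and the $k$th digits differ by at most $1$, their distance is less than $\frac65\theta^k<\delta$.

Resampling therefore preserves $R$. When $R\equiv k$, it replaces $\xi_k$ by a uniform choice among the digits within $1$ of it. For $T:=\{R\equiv k,\ \xi_k=1\}$ this gives
$$
\nu(T)=\frac1{18},\qquad\nu_\delta(T)=\frac1{18}\Big(\frac12+\frac13+\frac12\Big)=\frac1{18}+\frac1{54}.
$$
So Proposition 3 applies to every schedule, with $c=1/54$. $\square$

### C. Superposed hidden Markov processes

The last example forces the failure into the prediction of the next observation. It uses a rare word that lies within the cubes around exponentially many typical words. One point shared by many balls is also the configuration behind Aldaz's sharpness examples [7].

**Proof (Theorem 2c).** Set $a_0=1$. Choose even integers $4\le n_1<n_2<\cdots$ such that $a_k:=\frac23\delta(n_k)$ satisfies $a_k\le a_{k-1}/20$.

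For each level $k\ge1$, write $m=n_k$ and $p=2^{-m}$, and run a stationary Markov chain on $\{0,\dots,m+1\}$. From $0$ it moves to $1$ with probability $p$ and otherwise stays put. From $1$ it proceeds deterministically through $2,\dots,m+1$ and back to $0$. Its stationary probabilities satisfy $\pi_i=p\pi_0$ for $i\ge1$. At time $t$ it emits a digit $\xi_{k,t}$:

- in state $0$, the digit is $0$ or $2$, by a fresh fair coin;
- in states $1,\dots,m$, it is $1$;
- in state $m+1$, it is $4$.

The levels are independent. Let $\xi_{0,t}$ be $1$ if some level emits $4$ at time $t$, and $0$ otherwise. Define
$$
x_t:=\sum_{k\ge0}a_k\xi_{k,t}.
$$
Each level is mixing, since its chain is finite, irreducible and aperiodic. Independent products and factors of mixing processes are mixing, so $(x_t)$ is stationary and ergodic.

The terms after level $k$ total at most $4a_k/19<a_k/4$. So $x_t\in[0,2]$, and $x_t$ determines its digits. Two values are at distance less than $\delta(n_k)=\frac32a_k$ exactly when their digits agree at levels below $k$ and differ by at most $1$ at level $k$. Also, the event $U:=\{x_1>1/2\}$ equals $\{\xi_{0,1}=1\}$, and so
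$$
\Pr(U)\le\sum_k2^{-n_k}\le\frac1{12}. \tag{4}
$$

Level $k$ is outside state $0$ at some time in the window $-m<t\le0$ with probability at most $m(m+1)2^{-m}$. By Borel–Cantelli, for almost every past and all large $k$, the level-$k$ digits in this window are all $0$ or $2$. Fix such a past and such a $k$.

Let $C$ be the event that the level-$k$ digits of a random realization are within $1$ of these observed digits throughout the window. On $C$, level $k$ emits no $4$ in the window, so there $\xi_{0,t}$ is determined by the other levels. Thus $V_{m,\delta(m)}(\overleftarrow X)$ is the intersection of $C$ with an event independent of level $k$. The law of level $k$ given the cube is therefore its law given $C$.

Split $C$ according to the state $i$ of level $k$ at time $0$. State $m+1$ is excluded from the window, so $i\le m$ and the chain spends the first $m-i$ times of the window in state $0$. At each of these times its coin must match the observed digit. Hence
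$$
\Pr(C)\le\pi_02^{-m}+\sum_{i=1}^{m}p\pi_0\,2^{-(m-i)}\le3p\pi_0 .
$$
The event $i=m$ has probability $p\pi_0$ and is contained in $C$. It forces a $4$ at time $1$, and so forces $U$. For almost every past and all large $k$, then,
$$
\eta_{n_k,\delta(n_k)}[\overleftarrow X](U)\ge\frac13 .
$$
By Eq. (4) and Markov's inequality, however, $\epsilon[\overleftarrow X](U)<1/3$ with probability at least $3/4$. $\square$

The limit can also fail to exist. Keep this process and, for odd $n$, replace $\delta(n)$ by $\min\{\delta(n),\Delta_n\}$, with $\Delta_n$ from Corollary 1 for $\mathcal U=\{U\}$. The odd terms now converge to $\epsilon[\overleftarrow X](U)$, while the terms at $n_k$ are eventually at least $1/3$. So Corollary 1 of Ref. [1] fails even for stationary ergodic processes.

## V. Concluding remarks

Every process with observations in a compact subset of $\mathbb R^d$ has predictive states that are limits of predictions from finite records of finite precision. The proof needs only a count of orthants, a first-passage estimate and one continuous approximation at each length.

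The precision must, however, keep pace with the length. Otherwise a small bias in each coordinate accumulates until typical points of a cube are statistically distinguishable from typical centers. A related failure is known for Gaussian measures and balls in Hilbert space. Preiss [12] found the first such example. Wang et al. [13] report that differentiation of indicators fails there exactly when unboundedly many covariance eigenvalues lie within a factor of two of one another.

By Theorem 2, explicit thresholds require some information about the function or the process. Finding them for particular classes, such as hidden Markov processes with smooth emission densities, is a natural next step.

## References

1. S. P. Loomis and J. P. Crutchfield, *Topology, convergence, and reconstruction of predictive states*, arXiv:2109.09203 (September 2021). Statements and numbering refer to this version.
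2. B. Jessen, *The theory of integration in a space of an infinite number of dimensions*, Acta Math. **63** (1934).
3. J. Dieudonné, *Sur un théorème de Jessen*, Fund. Math. **37** (1950).
4. S. Enomoto, *Dérivation par rapport à un système de voisinages dans l'espace de tore*, Proc. Japan Acad. **30**, 721 (1954).
5. V. Cazaubon, *In search of a Lebesgue density theorem for $\mathbb R^\infty$*, M.Sc. thesis, University of Ottawa, arXiv:0810.4894 (2008).
6. A. S. Besicovitch, *A general form of the covering principle and relative differentiation of additive functions*, Proc. Cambridge Philos. Soc. **41** (1945).
7. J. M. Aldaz, *Kissing numbers and the centered maximal operator*, arXiv:1811.10478.
8. J. L. Doob, *Stochastic Processes* (Wiley, 1953), Ch. VII.
9. N. F. Travers and J. P. Crutchfield, *Equivalence of history and generator $\epsilon$-machines*, arXiv:1111.4500.
10. G. Morvai, S. Yakowitz and P. Algoet, *Weakly convergent nonparametric forecasting of stationary time series*, IEEE Trans. Inform. Theory **43** (1997); arXiv:0805.3082.
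11. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963).
12. D. Preiss, *Gaussian measures and the density theorem*, Comment. Math. Univ. Carolin. **22** (1981).
13. Z. Wang, J. Yu, F. Zhang, X. Zhang and S. Zhao, *The Lebesgue differentiation theorem in infinite dimensions*, arXiv:2612.15441 (2026).
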